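# On the Consistency of Random Forest Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is studied whether Breiman's unmodified Random Forest detects every difference between two distributions on $\mathbb R^d$. Its votes do not. For every $\varepsilon>0$, two fixed distributions are constructed that any single coordinate separates with error at most $\varepsilon$, while the forest has error at least $1-\varepsilon$ along an infinite sequence of sample sizes. Along this sequence, the $p$-value of the out-of-bag test tends to one. The leaves of the same forest, however, detect every difference. A test that compares out-of-bag observations sharing a leaf is shown to hold its level in finite samples and to be consistent against every pair of distinct Borel distributions, for every number of candidate variables.

## 1 Introduction

Let $P$ and $Q$ be Borel probability measures on $\mathbb R^d$. We observe independent pairs $(Z_i,\ell_i)$, $i=1,\dots,N$, where $\mathbb P(\ell_i=1)=\pi\in(0,1)$, and $Z_i$ has law $P$ if $\ell_i=0$ and law $Q$ if $\ell_i=1$. The problem is to test
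$$H_0:P=Q,\qquad H_A:P\ne Q.$$
A test is *universally consistent* if its power tends to one for every fixed pair $P\neq Q$.

Hediger, Michel and Näf (2019) proposed the test hypoRF, which rejects when the out-of-bag (OOB) error of a Random Forest (Breiman, 2001) is small. They proved consistency with an oracle classifier in place of the forest. For a subsampled variant, they proved it under the assumption that the expected error of the forest stays below $1/2$. The general results of Gagnon-Bartsch and Shem-Tov (2019) and Kim et al. (2021) likewise assume that the classifier beats chance.

This assumption asks for much less than consistency of the classifier. The nearest neighbor rule is inconsistent, but its limiting error is at most twice the Bayes error for every distribution (Cover and Hart, 1967; Devroye et al., 1996). In dimension one, a fully grown tree is that rule. Known negative results for forests (Biau et al., 2008; Chetverikov et al., 2026) show inconsistency, but not an error above $1/2$. Performance below chance has been studied for kernel methods on special finite configurations (Kowalczyk and Chapelle, 2005).

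Positive results for forests restrict either the distribution or the algorithm. They assume additivity (Scornet et al., 2015), sufficient impurity decrease (Chi et al., 2022), or forced random and balanced splits (Wager and Athey, 2018). Panda et al. (2018) obtain a characteristic forest kernel by assuming that the leaves shrink. None of these results covers Breiman's algorithm when $P$ and $Q$ have equal marginals, a setting known to be hard for greedy trees (Tan et al., 2024).

We show the following.

1. The assumption can fail almost completely. The forest may misclassify nearly every point of a problem whose Bayes error is nearly zero.
2. The forest nevertheless gives a universally consistent test, if one uses its leaves and discards its votes.

Section 2 defines the forest and states the first result. Section 3 states the second. The proofs are in the Appendix.

### 1.1 Contributions

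- Theorem 1 shows that hypoRF and its holdout version are not universally consistent, even for balanced classes and large marginal differences. It also rules out any dimension-free bound of Cover–Hart type for Random Forest.
- Theorem 2 shows that, for arbitrary $P\neq Q$, a greedy tree exposes the difference within $d$ splits with probability at least an inverse power of $\log N$. No density or impurity condition is assumed.
- Theorem 3 derives a universally consistent test from a single forest. It needs no permutations and no change to the trees.

### 1.2 Motivational example

Take the introductory example of Hediger et al. (2019). Here $P$ is standard Gaussian on $\mathbb R^5$, and $Q$ differs only by a correlation of $0.8$ between the last two components. No first split has any population gain.

Suppose, however, that a bootstrap sample overrepresents $\{z_5\le0\}$ by a factor $1+\theta$. The reweighted classes then give masses to $\{z_4\le0\}$ that differ by about $0.15\,\theta$. Resampling has turned a difference in dependence into a marginal one.

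To beat the noise, $\theta$ must be of order $\sqrt{\log\log N/N}$, and such samples occur with probability an inverse power of $\log N$. Theorem 2 iterates this mechanism.

## 2 Framework

### 2.1 The forest

Each of $B$ trees is grown on $N$ draws with replacement. Let $W_i$ be the multiplicity of observation $i$, which is *in-bag* if $W_i>0$. For a set $A$, let $W(A)=\sum_iW_i\mathbb I\{Z_i\in A\}$, and let $p(A)$ be the weighted proportion of label 1 in $A$.

A node $A$ is split if it contains both labels and $W(A)>k$, where $k$ is the node size. To split it, $\mathtt{mtry}$ coordinates are drawn uniformly without replacement. Among the cuts of $A$ into $A',A''$ along these coordinates, one maximizes the Gini decrease, which is proportional to
$$I=\frac{W(A')W(A'')}{W(A)}\big(p(A')-p(A'')\big)^2=\Delta^2\Big(\frac1{W(A')}+\frac1{W(A'')}\Big),\tag{1}$$
where $\Delta=W(A')(p(A')-p(A))$. Note that $I\le\min\{W(A'),W(A'')\}$.

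Thresholds are midpoints between adjacent in-bag values in the node. Ties are broken by any rule that uses only the node's in-bag data, its candidates and independent randomness. If all candidates are constant in the node, the algorithm may stop or redraw. A leaf outputs $p(A)$ or its majority label. The forest predicts 1 if the average output exceeds $\hat\pi=N^{-1}\sum_i\ell_i$.

### 2.2 Out-of-bag test

The *error* of a classifier is the average of its two class-wise error probabilities. The OOB error is the empirical version in which each observation is predicted by the trees that did not draw it. Observations drawn by all trees are omitted.

The test hypoRF recomputes the OOB error after $K$ random permutations of the labels. Its $p$-value is the proportion of the $K+1$ errors that are at most the observed one.

### 2.3 What the votes can do

**Theorem 1.** *Let $\pi=1/2$, $\varepsilon\in(0,1/4)$ and $k\ge1$. There is an $m_0$ such that for every $d\ge m_0$ there are distributions $P,Q$ on $[0,1]^d$ with continuous marginals, and sample sizes $N_n\to\infty$, with the following properties for every $\mathtt{mtry}\in\{m_0,\dots,d\}$.*

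*(a) Each of the classifiers $\mathbb I\{z_j>1/2\}$, $j\le d$, has error at most $\varepsilon$.*

*(b) For any numbers of trees $B_n\geq1$, the forest trained on $N_n$ observations has error at least $1-\varepsilon$ with probability tending to one.*

*(c) For any fixed $B$ and $K$, its OOB error is at least $1-\varepsilon$ and the $p$-value of hypoRF equals one, with probability tending to one.*

The default $\mathtt{mtry}=\lfloor\sqrt d\rfloor$ is covered once $d\ge m_0^2$. By (b), a holdout test with training sizes $N_n$ and a growing test set also has power tending to zero.

In the construction, the support consists of small blocks, each containing a few observations with flipped labels. Some coordinate always separates these observations perfectly from the rest of their block. Every coordinate that does so sends almost all of the unobserved part of the block to their side. This structure is repeated at infinitely many scales.

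## 3 Tests based on the leaves

For $P\ne Q$, let $r\le d$ be the smallest integer such that some $r$-dimensional coordinate marginals of $P$ and $Q$ differ. In this section $\pi$ and $\mathtt{mtry}$ are arbitrary, and $k=o(N)$. Fully grown trees are included.

**Theorem 2.** *For all Borel distributions $P\ne Q$ there are $\delta,c>0$ and $C\geq0$ such that the following holds with probability tending to one. Conditionally on the data, a tree has probability at least $c(\log N)^{-C}$ of containing a node $A$ at depth $r$ with*
$$|P(A)-Q(A)|\ge\delta .$$
*If $r=1$, one can take $C=0$.*

The main obstacle is the preference of greedy trees for cuts that remove few observations (Breiman et al., 1984; Cattaneo et al., 2022). A bound that is uniform over all nodes only limits the noise in (1) to order $\log N$. It would give a probability $N^{-C}$, which is too small to be visible in an average over trees. Lemma 3 shows that the nodes which the greedy rule selects in its first splits have noise of order $\log\log N$.

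Further splitting can ruin the votes, but it cannot decrease $\sum_A|P(A)-Q(A)|$, summed over the leaves. This suggests the following statistic.

1. For tree $b$, let $\mathcal O_b$ be the set of its OOB observations that share a leaf with another of its OOB observations.
2. For $i\in\mathcal O_b$, let $q_{b,i}$ be the mean label of those other observations.
3. Set
$$T=\frac1{BN}\sum_{b=1}^B\sum_{i\in\mathcal O_b}(\ell_i-\hat\pi)(q_{b,i}-\hat\pi).\tag{2}$$

This is a quadratic form in Breiman's OOB proximities, normalized by leaf size. OOB observations sharing a leaf were used for prediction intervals by Lu and Hardin (2021).

**Theorem 3.** *The test that rejects when $T>6\sqrt{\log(3/\alpha)/N}$ has level at most $\alpha$ for all $N$ and $B$. Its power tends to one whenever $B/(\log N)^C\to\infty$, with $C$ from Theorem 2. In particular, it is universally consistent if $B$ grows faster than every power of $\log N$.*

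*The same holds if $T$ is calibrated by refitting on $K$ label permutations, for any fixed $K\ge1/\alpha-1$.*

## 4 Discussion

Whether Random Forest gives a universally consistent test depends on the statistic. With the OOB error it does not, and with (2) it does. Theorem 2 also reflects the distinction that Hediger et al. (2019) observed between marginal differences and differences in dependence. For the former, any $B\to\infty$ suffices. For the latter, our guarantee relies on rare bootstrap samples.

The results have limits. The example of Theorem 1 is singular, has very large dimension and concerns a subsequence of sample sizes. It says nothing against the performance of hypoRF on typical data, and a two-sided version of hypoRF would reject on it. The exponent in Theorem 2 depends on the alternative and may be very large. The explicit threshold in Theorem 3 is conservative, and we make no claim about finite-sample power. Whether a fixed number of trees always suffices for (2) remains open.

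## References

- Biau, G., Devroye, L., Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *JMLR* 9.
- Blum, A., Kalai, A., Langford, J. (1999). Beating the hold-out. *COLT*.
- Breiman, L. (2001). Random forests. *Machine Learning* 45.
- Breiman, L., Friedman, J., Olshen, R., Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.
- Cattaneo, M., Klusowski, J., Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.
- Chetverikov, D., Shaikh, A., Wilhelm, D. (2026). Inconsistency of deep random forests. arXiv:2612.06569.
- Chi, C.-M., Vossler, P., Fan, Y., Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50.
- Cover, T., Hart, P. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory* 13.
- Devroye, L., Györfi, L., Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
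- Fayyad, U., Irani, K. (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning* 8.
- Gagnon-Bartsch, J., Shem-Tov, Y. (2019). The classification permutation test. *Ann. Appl. Stat.* 13.
- Hediger, S., Michel, L., Näf, J. (2019). On the use of Random Forest for two-sample testing. arXiv:1903.06287.
- Joag-Dev, K., Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.
- Kim, I., Ramdas, A., Singh, A., Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. *Ann. Statist.* 49.
- Kowalczyk, A., Chapelle, O. (2005). An analysis of the anti-learning phenomenon for the class symmetric polyhedron. *ALT*.
- Lu, B., Hardin, J. (2021). A unified framework for random forest prediction error estimation. *JMLR* 22.
- Panda, S., Shen, C., Vogelstein, J. (2018). Learning interpretable characteristic kernels via decision forests. arXiv:1812.00029.
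- Scornet, E., Biau, G., Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* 43.
- Tan, Y. S., Klusowski, J., Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
- van der Vaart, A., Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wager, S., Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *JASA* 113.

## Appendix A. Proofs

Throughout, $\mu=(1-\pi)P+\pi Q$, and "whp" means with probability tending to one.

### A.1 Proofs to Section 2

The first lemma is the convexity behind the boundary point property of Fayyad and Irani (1992).

**Lemma 1.** *In a node containing both labels, regard $I$ as a function of the weights $x$ and $y$ of labels 0 and 1 sent to the left, with $I=0$ if a side is empty. Then $I$ is strictly convex in each variable separately.*

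*Proof.* With totals $\bar x,\bar y>0$ and $0/0=0$,
$$I=\frac{x^2}{x+y}+\frac{(\bar x-x)^2}{\bar x-x+\bar y-y}-\frac{\bar x^2}{\bar x+\bar y}.$$
One of the first two numerators is nonzero, so $I$ is strictly convex in $y$. It is symmetric in the two labels. ∎

**Proof of Theorem 1.**

*Step 1: constants and orders.* Let $\gamma\le\varepsilon/26$ be the reciprocal of an integer, and let $\kappa=1-1/e$. Choose successively:

- an integer $\lambda\geq1$ with $\mathbb P(\mathrm{Poi}(\kappa\lambda\gamma/2)\le k)\le\gamma/4$, and put $\tau=\gamma/(4\lambda)$;
- an integer $m$ with $\theta:=\lambda/m\le\gamma$ and $e^{-\kappa\tau m}\le\gamma/4$;
- an integer $L$ with $\tau L\in\mathbb N$ such that, with probability above $1-\gamma/4$, a $\mathrm{Poi}(\kappa m)$ number of uniform draws from $\{1,\dots,L\}$ are distinct and number at most $\gamma L$.

Call $1,\dots,L$ *slots*, and the first $\tau L$ of them *anchors*. For each set $V$ of at most $\gamma L$ non-anchor slots, define an order of the slots: first the anchors, then $V$, then the rest, each group in increasing order. Let $R$ be the number of distinct orders among these and their reversals.

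Choose $m_0\ge R$ with $Re^{-m_0/(2R)}\le\gamma/(2m)$. Assign the orders cyclically to the $d$ coordinates, so that each is used at least $d/(2R)$ times. Let $\sigma_j(a)$ be the position of slot $a$ in the order of coordinate $j$.

*Step 2: the distributions.* Put
$$C_1=2,\qquad M_n=nC_n^2,\qquad C_{n+1}=LM_n,\qquad N_n=mM_n.$$
Draw independent uniform digits $s\in\{0,1\}$, $b_n\in\{1,\dots,nC_n\}$ and $a_n\in\{1,\dots,L\}$, for $n\geq 1$. The $j$th coordinate of $Z$ is the point of $[0,1]$ with address
$$(s,\ b_1,\ \sigma_j(a_1),\ b_2,\ \sigma_j(a_2),\ \dots).$$
An address defines nested intervals, starting from $[0,1]$. For a digit with $q$ possible values, divide the current interval into $3q-2$ equal parts. The $i$th value selects part $3i-2$.

Independently of $Z$, set $\ell=1-s$ with probability $\theta$, and $\ell=s$ otherwise. In the first case the observation is *flipped*. Let $P$ and $Q$ be the conditional laws of $Z$. Their marginals have no atoms, and (a) holds because $\mathbb I\{Z_j>1/2\}=s$.

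Now let $N=N_n$. A *cell* fixes the digits before $b_n$, and a *block* also fixes $b_n$. The slot of a point is $a_n$. There are $C_n$ cells and $M_n$ equally likely blocks. We use three facts.

- In each coordinate, the cells occupy disjoint intervals, and so do the blocks.
- Gaps between block intervals are longer than the intervals themselves.
- All coordinates list the blocks of a given cell in the same order.

A cut *splits* a block or cell if it separates in-bag points of it. Each cut splits at most one block and at most one cell.

*Step 3: good blocks.* As $n\to\infty$, the in-bag contents of any fixed number of blocks converge in law to independent copies of the following model. There are $\mathrm{Poi}(\kappa m)$ points with independent uniform slots, flips of probability $\theta$, and zero-truncated $\mathrm{Poi}(1)$ weights. Blocks are exchangeable. By Chebyshev's inequality, the proportion of blocks with a property that depends on a bounded window of blocks therefore converges in probability to its probability in this model.

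Call a block *good* if its in-bag points satisfy the following conditions.

1. They occupy distinct slots, and there are at most $\gamma L$ of them.
2. At least one lies in an anchor, and none in an anchor is flipped.
3. More than $k$ flipped points lie in slots $\tau L+1,\dots,\gamma L$.

By Step 1, the limiting failure probability is less than
$$\gamma/4+e^{-\kappa\tau m}+\kappa\tau\lambda+\gamma/4\le\gamma.$$

*Step 4: what a tree does to a good block.* Every good block is split, since a node containing all its in-bag points is impure and has weight above $k$. Call a cut *regular* if its node has in-bag points from only one cell and its candidates include all $R$ orders. Suppose that the first cut to split a good block is regular.

Let $V$ consist of the non-anchor slots of the block's unflipped in-bag points. The corresponding order puts all unflipped points before all flipped ones, and its reversal does the opposite. So, with the node's earlier blocks on the left and its later blocks on the right, four choices are available. One can send to the left none of the block, all of it, exactly its unflipped points, or exactly its flipped points.

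These choices are the corners of the rectangle of possible weights. By Lemma 1, any other choice is strictly worse than some corner. That corner has $I>0$ and so is a proper cut. Hence the chosen cut separates the block's flipped points from its unflipped ones.

Let $V'$ be the set defining the order of the coordinate actually chosen. By symmetry, suppose that this order is not reversed. The block's first in-bag point lies in an anchor, so the unflipped points go left. Every slot $a>\gamma L$ outside $V'$ comes after the flipped points of condition 3. All these slots go right, and they make up at least $1-2\gamma$ of the block's mass.

The flipped points of the block are never separated later. They are consecutive in their node in every coordinate and have the same label, so Lemma 1 excludes a cut between them.

It remains to follow the unobserved points. Suppose that a node contains in-bag points of a block and its cut does not separate them. Since gaps are longer than blocks, the midpoint threshold lies outside the block's interval. The slots above therefore follow the flipped points from the root to a leaf. This leaf has weight above $k$, so it is pure and outputs $1-s$.

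*Step 5: few blocks are split by irregular cuts.* The candidates at a node miss some order with probability at most $Re^{-\mathtt{mtry}/(2R)}\le\gamma/(2m)$. The draws are independent and at most $N$ nodes are split. So whp at most $\gamma M_n$ cuts are irregular for this reason.

Call a node *wide* if it has in-bag points from several cells. A cut does not increase the sum, over the current leaves, of the number of cells represented minus one. The wide nodes therefore form a subtree with at most $C_n$ leaves, and at most $C_n$ of them have two wide children.

Every other split wide node has a child that is not wide, and these children are disjoint. Put $w_*=m/\gamma$. At most $N/w_*=\gamma M_n$ of these children have weight above $w_*$.

Consider a remaining cut of a wide node, splitting a block $b$ in a cell $\Gamma$. It has a child, say the left one, of weight at most $w_*$ whose in-bag points lie in $\Gamma$. Thus $I\le w_*$. The in-bag points that any node has in $\Gamma$ form a run of consecutive blocks, in which all but the first and last are complete. Fix an integer $H$. There are two cases.

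Suppose first that the run extends at most $H$ blocks beyond $b$. Then $b$ belongs to a run of at most $H+1$ blocks in the wide right child. Runs are nested along each of the at most $C_n$ branches of wide nodes. At most $C_n^2(H+1)=o(M_n)$ blocks arise in this way.

Otherwise the next $H$ blocks are complete. Let $w_i$ and $e_i$ be the total and the flipped weight of the $i$th block after $b$, with $i=0$ for $b$ itself. The cuts after these blocks also have $I\le w_*$. By (1), there is a $p\in[0,1]$ such that
$$\Big|\sum_{i=1}^h(e_i-pw_i)\Big|\le w_*+w_0+\Big\{w_*\Big(w_*+\sum_{i=0}^hw_i\Big)\Big\}^{1/2},\qquad h=1,\dots,H.\tag{3}$$

In the limit model, the probability of (3) tends to zero as $H\to\infty$. Indeed, by compactness the events decrease to the event that a single $p$ works for all $h$. The strong law forces $p=\theta$, and the law of the iterated logarithm excludes this value. Fix $H$ so that the probability is below $\gamma/2$. Then whp at most $\gamma M_n$ blocks satisfy (3) or its mirror image.

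Altogether, whp at most $5\gamma M_n$ blocks are not good or are first split irregularly. With Step 4, this gives
$$\mu\{z:\text{the tree does not output }1-s(z)\}\le7\gamma\qquad\text{whp}.\tag{4}$$

*Step 6: the forest and the test.* For any $B_n$, the proportion of trees violating (4) tends to zero in probability. The average of the measures in (4) is thus at most $8\gamma$ whp. By Markov's inequality, the average output is within $1/3$ of $1-s$ outside a set of measure at most $24\gamma$. Since $\hat\pi\to1/2$, the error is at least $1-24\gamma-\theta\geq 1-25\gamma$. This proves (b).

For fixed $B$, group the observations by the nonempty set $J$ of trees for which they are OOB. Whp each group has size of order $N$. Given the bootstrap indices, group $J$ is an independent test sample for the trees in $J$. The preceding bound and the law of large numbers show that the OOB error is at least $1-25\gamma-o_{\mathbb P}(1)$.

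Given the data, permuted labels have the law of independent $\mathrm{Bernoulli}(\hat\pi)$ labels conditioned on having sum $N\hat\pi$. This condition has probability at least $1/(N+1)$.

Take independent labels and keep the cutoff at $\hat\pi$. The predictions for group $J$ do not depend on the labels in that group. By Hoeffding's inequality, each count of a label and a prediction in the group is within $N^{2/3}$ of its conditional mean, except with probability $2e^{-2N^{1/3}}$. This survives the conditioning. Each permuted OOB error is therefore $1/2+o_{\mathbb P}(1)$, which proves (c). ∎

### A.2 Proofs to Section 3

Define
$$\nu(A)=\mathbb E[(\ell-\pi)\mathbb I\{Z\in A\}]=\pi(1-\pi)\big(Q(A)-P(A)\big),\qquad F(A)=\sum_iW_i(\ell_i-\pi)\mathbb I\{Z_i\in A\}.$$
Then $|\nu(A)|\le\mu(A)$, and in (1) we have $\Delta=F(A')-F(A)W(A')/W(A)$. Half-spaces are always axis-parallel, and a *box* is a product of intervals. A box is *neutral* if it constrains at most $r-1$ coordinates. Neutral boxes have $\nu=0$.

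Choose half-spaces $H_1,\dots,H_r$ of the form $\{z_j\le s\}$ with $\delta_0:=|\nu(H_1\cap\dots\cap H_r)|>0$. Put
$$O_i=H_{i+1}\cap\dots\cap H_r,\qquad O_r=\mathbb R^d .$$
The *strata* are $S_1=O_1$ and $S_i=O_i\setminus O_{i-1}$ for $2\le i\le r$. Each has positive measure, since otherwise $O_0$ would be null or agree almost everywhere with a neutral box. Set
$$\delta_i=\delta_{i-1}^2/16,\qquad \rho=\delta_r/2,\qquad t=(27r+2)\log\log N,\qquad\Lambda=(\log N)^3 .$$
A constant $M\geq2$ will be chosen later. Constants $c,C$ depend on $P,Q,\pi,d$ but not on $M$, and $N$ is large.

**A tilted bootstrap.** Define $g_1^0,\dots,g_r^0$ by
$$\sum_i\mu(S_i)g_i^0=0,\qquad g^0_i-g^0_{i+1}=\tfrac32M^i\sqrt{t/N}.$$
Under $\mathbb P^*$, the data keep their law. Each bootstrap draw selects stratum $i$ with probability $\mu(S_i)(1+g_i^0)$, and then a uniform observation in it. (Whp no stratum is empty.)

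Let $\mathcal W$ record the weights and the stratum of each observation. Define $g_i$ by $W(S_i)=N\mu(S_i)(1+g_i)$, and put $\kappa_i=\sqrt N(g_i-g_{i+1})$ for $i<r$. Under $\mathbb P^*$, whp,
$$\max_iW_i\le\log N,\quad\sum_iW_i^2e^{W_i}\le CN,\quad|g_i|\le\frac{\log N}{\sqrt N},\quad M^i\sqrt t\le\kappa_i\le2M^i\sqrt t.\tag{5}$$
Indeed, given the strata, the weights are multinomial with cell probabilities at most $2/N$ whp. The first bound is then a union bound. The second follows from Chebyshev's inequality, because increasing functions of distinct multinomial counts are negatively correlated (Joag-Dev and Proschan, 1983). The last two follow from $g_i-g_i^0=O_{\mathbb P}(N^{-1/2})$.

In Lemmas 2 and 3 we work under $\mathbb P^*$, conditionally on a value of $\mathcal W$ satisfying (5). All bounds are uniform in that value. The observations are now independent, and $\mathbb P^*(Z_i\in U\mid\mathcal W)\le C\mu(U)$. Writing $g=g_i$ on $S_i$, the means of $W$ and $F$ are
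$$\bar W(A)=N\int_A(1+g)\,d\mu,$$
$$\bar F(A)=N\int_A(1+g)\,d\nu=N(1+g_r)\nu(A)+\sqrt N\sum_{i<r}\kappa_i\,\nu(A\cap O_i).\tag{6}$$
Put
$$e(A)=|F(A)-\bar F(A)|+|W(A)-\bar W(A)|,\qquad V(U)=\sup_{\text{boxes }A}e(A\cap U).$$

**Lemma 2.** *If $U$ is a Borel set with $N\mu(U)\le u$, and $x\ge1$, then $V(U)\le C\sqrt{x(u+x)}$ with probability at least $1-e^{-x}$.*

*Proof.* For fixed points $z_i$, reals $a_i$ and independent random signs $\epsilon_i$,
$$\mathbb E\sup_{\text{boxes }A}\Big|\sum_i\epsilon_ia_i\mathbb I\{z_i\in A\}\Big|\le C\Big(\sum_ia_i^2\Big)^{1/2}$$
(van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Symmetrization and (5) give $\mathbb EV(U)\le C\sqrt u$.

Deleting observation $i$ changes $V(U)$ by at most $c_i=2W_i\mathbb I\{Z_i\in U\}$. The $i$th Doob martingale difference is therefore at most $c_i+\mathbb Ec_i\leq4W_i$ in absolute value. For $0<\theta\le1/4$, its conditional exponential moment is at most $1+C\theta^2W_i^2e^{W_i}\mu(U)$. Hence
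$$\mathbb Ee^{\theta(V(U)-\mathbb EV(U))}\le e^{C\theta^2u}.$$
Apply Markov's inequality with $\theta=\frac14\sqrt{x/(u+x)}$. ∎

A *greedy node* is the last element of a chain $\mathbb R^d=A_0\supset\dots\supset A_i$ with $0\le i\le r-2$, in which each set is one part of a cut of its predecessor. Each cut must maximize $I$ within its own coordinate, and both its parts must have measure at least $2\rho$.

**Lemma 3.** *Whp, for every greedy node $A$ and every $H$ that is a half-space or $\mathbb R^d$,*
$$e(A\cap H)\le C\sqrt{t\,(N\mu(A\cap H)+t)}.\tag{7}$$

*Proof.* Fix $c_0>0$ with $2rc_0\le\min\{\rho,\mu(S_1),\dots,\mu(S_r)\}$. Lemma 2 with $U=\mathbb R^d$ handles the sets of measure at least $c_0/2$. For the others, it suffices to consider each $u\in\{t,2t,4t,\dots\}$ with $u\le c_0N$, and to show that
$$N\mu(A\cap H)\le u\quad\Longrightarrow\quad e(A\cap H)\le C\sqrt{tu}\tag{8}$$
for all greedy $A$ and all $H$, except with probability $o(1/\log N)$.

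Call an event *overwhelming* if it fails with probability at most $e^{-c\log^2N}$. An intersection of polynomially many such events is overwhelming.

*Step 1: codes.* We describe chains up to precision $u$. Each code has a deterministic box $\tilde A$ and a *margin* $D$. For the empty code these are $\mathbb R^d$ and $\emptyset$.

Given a code and a coordinate $j$, sort the thresholds $s\in\mathbb R$ into classes by the value of
$$\big\lfloor N\mu(\tilde A\cap\{z_j\le s\})/u\big\rfloor,$$
and fix a representative of each class. An extension of the code consists of $j$, a class and a side, which together specify a nested family of half-spaces. The new box is the intersection of $\tilde A$ with their union. The margin is enlarged by the part of $\tilde A$ that lies in their union but not in their intersection. This part has measure at most $u/N$, also when $\mu$ has atoms.

There are polynomially many codes of length at most $r-2$. Every chain of such length, ending in $A$, has a code with
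$$A\subset\tilde A,\qquad\tilde A\setminus A\subset D,\qquad N\mu(D)\le(r-2)u.$$

Call a class *balanced* if its representative cuts $\tilde A$ into a left part $\tilde A'$ and a right part $\tilde A''$ of measure at least $\rho$ each. For such a class put
$$G=\frac1\sigma\Big|F(\tilde A')-F(\tilde A)\frac{\mu(\tilde A')}{\mu(\tilde A)}\Big|,\qquad\sigma=\Big(\frac{\mu(\tilde A')\mu(\tilde A'')}{\mu(\tilde A)}\Big)^{1/2}.$$
A code is *$x$-greedy* if each of its classes is balanced and has $G$ within $x$ of the maximum over the balanced classes for the same box and coordinate. Put $h=\Lambda^3\sqrt u$.

*Step 2: the codes of greedy nodes are $h$-greedy.* By Lemma 2, on an overwhelming event $V(\mathbb R^d)\le\Lambda\sqrt N/2$, and $V(D)\le\Lambda\sqrt u$ for all margins. By (5) and (6), this has three consequences.

- On neutral boxes, $|F|\le\Lambda\sqrt N$.
- On all boxes, $|W/N-\mu|\le\Lambda/\sqrt N$.
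- If two neutral boxes differ only within a margin, their values of $F$ differ by at most $2V(D)+ru\log N/\sqrt N\le3\Lambda\sqrt u$.

Consider a node of a greedy chain before its last step, and any cut of it in a balanced class. Both parts have measure at least $\rho/2$. By (1), $\sqrt{NI}$ is the expression defining $G$, evaluated on the actual sets and with $W/N$ in place of $\mu$. That expression is $C$-Lipschitz in the values of $F$, and $C\Lambda\sqrt N$-Lipschitz in the measures. Therefore
$$|\sqrt{NI}-G|\le C\Lambda\sqrt u+C\Lambda\sqrt N\Big(\frac\Lambda{\sqrt N}+\frac uN\Big)\le h/2 .$$
The cut made by the chain lies in a balanced class and maximizes $I$ in its coordinate. The claim follows.

*Step 3: few codes are $3h$-greedy.* Fix a code's box $\tilde A$ and a coordinate. Index the balanced classes in increasing order by $a$. Write $F_a$, $m_a$ and $\sigma_a$ for $F(\tilde A')$, $N\mu(\tilde A')$ and $\sigma$. We show that, on an overwhelming event, at most $\Lambda^9$ classes have $G$ within $3h$ of the maximum. We count those for which the quantity inside the absolute value is nonnegative. The other sign is symmetric.

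On the event of Step 2, the integers $f=\lceil F(\tilde A)\rceil$ and $z=\lceil\max G\rceil$ are $O(\Lambda\sqrt N)$. By a union bound, we may treat them as fixed. Define
$$\beta_a=\frac{fm_a}{N\mu(\tilde A)}+z\sigma_a .$$
Then $F_a\le\beta_a$ for all $a$, and each class to be counted has $F_a\ge\beta_a-4h$. Call such an index a *visit*. Both $\beta_a$ and $\mathbb EF_a$ are $C\Lambda/\sqrt N$-Lipschitz in $m_a$.

For each stratum and each positive weight, replace the number of observations of that type by an independent Poisson variable with the same mean. The original law is recovered by conditioning on an event of probability at least $e^{-C\log^2N}$. Under the new law, $(F_a)$ has the same means and independent increments. The increment from $a$ to $b$ is compound Poisson, with jumps at most $\log N$ in size and variance at least $c(m_b-m_a)$.

At a visit $a$, start a trial that ends at the first $b$ with $m_b-m_a\ge h^2$. Start the next trial at the first visit from $b$ onward. Each trial accounts for at most $h^2/u+2$ visits. At most $\Lambda^2+1$ trials do not end or have $m_b-m_a>N/\Lambda^2$.

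In every other trial, a centered increment above $C\sqrt{m_b-m_a}$ forces $F_b>\beta_b$. By the Berry–Esseen theorem, this has conditional probability at least $c$. The probability of completing $\Lambda$ such trials without exceeding $\beta$ is at most $(1-c)^\Lambda$. Since $\Lambda=\log^3N$, this absorbs the conditioning and the union bounds.

Counting both signs, there are at most $2(\Lambda^6+2)(\Lambda^2+\Lambda+2)\le\Lambda^9$ classes, as claimed. Iterating along the code, the expected number of $3h$-greedy codes is at most $C\Lambda^{9r}$.

*Step 4: decoupling.* Fix a code, a coordinate and a side. Let $U$ be the union of the sets $\tilde A\cap H$ with $N\mu(\tilde A\cap H)\le ru$, over half-spaces $H$ with that coordinate and side. Then $N\mu(U)\le ru$. Moreover, $U$ contains every set $A\cap H$ in (8) with this code, coordinate and side. By Lemma 2, the event $E=\{V(U)>C\sqrt{tu}\}$ has probability at most $e^{-t}$.

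Replace each observation that falls in $U$ by an independent draw from its stratum, conditioned to lie outside $U$. The new sample is independent of which observations fell in $U$ and of their values. It is therefore independent of $E$.

Let $F'$ be the process $F$ for the new sample, and put $F^U=F'-\mathbb EF'+\bar F$. On a fixed box, $F-F^U$ is a sum of independent centered terms, each at most $4\log N$ in size, with total variance at most $Cu$. By Bernstein's inequality, on an overwhelming event $|F-F^U|\le\Lambda\sqrt u$ on all boxes used to define $G$.

On that event, a code that is $h$-greedy for $F$ is $2h$-greedy for $F^U$, and a code that is $2h$-greedy for $F^U$ is $3h$-greedy for $F$. By independence,
$$\mathbb P^*(\text{the code is $h$-greedy},\,E\mid\mathcal W)\le e^{-t}\,\mathbb P^*(\text{the code is $3h$-greedy}\mid\mathcal W)+e^{-c\log^2N}.$$
Sum over codes, coordinates and sides. By Steps 2 and 3, (8) fails with probability at most
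$$C\Lambda^{9r}e^{-t}+e^{-c\log^2N}=O\big((\log N)^{-2}\big).\qquad∎$$

**Proof of Theorem 2.** Let $\mathcal G$ be the event that (5) and (7) hold and that $V(\mathbb R^d)\le\Lambda\sqrt N$. It depends only on the data and the weights, and $\mathbb P^*(\mathcal G)\to1$.

On $\mathcal G$, follow the path $A_0=\mathbb R^d,A_1,\dots$ that always takes a child of smaller weight. Suppose that the coordinate of $H_i$ is a candidate at $A_{i-1}$ for each $i\le r$. We prove by induction that
$$|\nu(A_i\cap O_i)|\ge\delta_i,\tag{9}$$
and that $A_i$ is a greedy node if $i\le r-2$. This holds for $i=0$.

Let $1\le i\le r-1$ and $A=A_{i-1}$. For a part $A'$ of any cut of $A$, write $m'=N\mu(A')$. The boxes $A'\cap O_a$ with $a>i$ are neutral, and so is $A\cap O_i$. Put $\kappa_*=M^{i-1}\sqrt t\le\kappa_i/M$. Then (5)–(7) give
$$F(A')=\sqrt N\kappa_i\nu(A'\cap O_i)+O\big(\kappa_*\sqrt{m'+t}\big),\qquad|F(A)|\le C\kappa_*\sqrt N,$$
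$$|W(A')-m'|\le C\sqrt{t(m'+t)}+m'/10 .\tag{10}$$
Since $W(A)\ge\delta_{i-1}N/2$, it follows that
$$\big|\Delta-\sqrt N\kappa_i\nu(A'\cap O_i)\big|\le\frac{C\kappa_i}M\sqrt{m'+t}.\tag{11}$$

For $A'=A\cap H_i$ we have $A'\cap O_i=A\cap O_{i-1}$. If $M$ is large, (9) and (11) give $|\Delta|\ge\sqrt N\kappa_i\delta_{i-1}/2$. So $A$ is split, and by (1) the chosen cut has $I\ge\kappa_i^2\delta_{i-1}^2$.

Now take $A'=A_i$. Then $W(A')\ge I\ge M^2\delta_{i-1}^2t$. For large $M$, (10) implies $m'\ge t$ and $W(A')\ge m'/2$. As $I\le2\Delta^2/W(A')$, we obtain $|\Delta|\ge\kappa_i\delta_{i-1}\sqrt{m'}/2$. With (11), again for large $M$,
$$|\nu(A_i\cap O_i)|\ge\frac{\delta_{i-1}}4\sqrt{\mu(A_i)}\ge\frac{\delta_{i-1}}4\sqrt{|\nu(A_i\cap O_i)|}.$$
The middle term is positive, so (9) follows. Since $\nu(A\cap O_i)=0$, the other child satisfies the same bound. Both children thus have measure at least $\delta_i\ge2\rho$, which completes this step. Fix an $M$ that works for all $i\le r-1$.

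For $i=r$, use that $F=N\nu+o(N)$ and $W=N\mu+o(N)$ uniformly over boxes. The node $A_{r-1}$ is neutral, so each of its cuts has $\Delta=N\nu(A')+o(N)$. The cut by $H_r$ has $I\ge\delta_{r-1}^2N$, and hence so does the chosen cut. This gives
$$\Delta^2\ge IW(A_r)/2\ge I^2/2,$$
and so $|\nu(A_r)|\ge\delta_{r-1}^2/2\ge\delta_r$.

The candidates at each node are drawn independently of the path leading to it. On $\mathcal G$, the tree therefore contains such a node $A_r$ with conditional probability at least $d^{-r}$.

It remains to remove the tilt. Whp the data satisfy $\mathbb P^*(\mathcal G\mid\text{data})\ge1/2$, and the empirical proportions $\hat\mu_i$ of the strata are within $\sqrt{t/N}$ of $\mu(S_i)$. For such data, the likelihood ratio of the tilted to the ordinary bootstrap has second moment
$$\Big(1+\sum_i\frac{(\mu(S_i)(1+g_i^0)-\hat\mu_i)^2}{\hat\mu_i}\Big)^N\le e^{C_Mt},$$
where $C_M$ may depend on $M$. By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal G\mid\text{data})\ge e^{-C_Mt}/4$, which is an inverse power of $\log N$. If $r=1$, there is one stratum and no tilt, so the exponent is zero. ∎

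**Proof of Theorem 3.** Let
$$T_b(p)=\frac1N\sum_{i\in\mathcal O_b}(\ell_i-p)(q_{b,i}-p),$$
and let $T(p)$ be its average over the trees. Then $|T-T(\pi)|\le2|\hat\pi-\pi|$.

Condition on tree $b$, its bootstrap indices and its in-bag data. Its $n_b$ OOB observations are independent draws from the original law. For $n_b\geq1$, the conditional mean of $T_b(\pi)$ is
$$D_b=\frac{n_b}N\sum_{A}\big(1-(1-\mu(A))^{n_b-1}\big)\frac{\nu(A)^2}{\mu(A)}\ge0,\tag{12}$$
where the sum is over leaves of positive measure. Put $D_b=0$ if $n_b=0$.

A leaf with $n\ge2$ OOB points contributes $nU$ to $NT_b(\pi)$, where $U$ is the average product of centered labels over its pairs. Adding a point changes this by $2U'-U$, where $U'$ is the average over the new pairs. The change is at most 3, also when $n<2$. Replacing one observation therefore changes $NT_b(\pi)$ by at most 6.

Apply the bounded differences inequality to each tree, and then Jensen's inequality across trees, as in Blum et al. (1999). With $\bar D=B^{-1}\sum_bD_b$, this gives
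$$\mathbb Ee^{\theta N(T(\pi)-\bar D)}\le e^{36\theta^2N/8},\qquad\theta\in\mathbb R.\tag{13}$$

*Level.* Under $H_0$ we have $\bar D=0$. By (13) and Hoeffding's inequality for $\hat\pi$,
$$\mathbb P(T>8x)\le3e^{-2Nx^2}.$$
Take $x=\sqrt{\log(3/\alpha)/(2N)}$ and note that $8/\sqrt2<6$.

*Power.* Suppose that tree $b$ has a node with $|\nu|\ge\delta_r$, and that $n_b\ge N/4$. Its leaves satisfy $\sum_A|\nu(A)|\ge\delta_r$. There are at most $N$ leaves, so those with $\mu(A)<\delta_r/(2N)$ contribute at most $\delta_r/2$.

On the other leaves, the bracket in (12) is bounded away from zero. By the Cauchy–Schwarz inequality, they also satisfy $\sum\nu(A)^2/\mu(A)\ge\delta_r^2/4$. Hence $D_b\ge c>0$.

The trees are independent given the data, and $\mathbb P(n_b<N/4)$ is exponentially small. If $B/(\log N)^C\to\infty$, Theorem 2 therefore gives $\bar D\ge c(\log N)^{-C}$ whp. By (13),
$$T\ge c(\log N)^{-C}-O_{\mathbb P}(N^{-1/2}),$$
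and the power tends to one.

*Permutations.* The level follows from exchangeability. For the power, condition on the data and first take independent $\mathrm{Bernoulli}(\hat\pi)$ labels. Then each $T_b(\hat\pi)$ has conditional mean zero, and the argument for (13) applies. Conditioning on the sum of the labels costs a factor of at most $N+1$. Each permuted statistic is thus $O_{\mathbb P}(\sqrt{\log N/N})$, so whp the observed statistic exceeds all $K$ of them. ∎
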